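# Selfish Computation Offloading with User-Specific Costs: Fast Nash Equilibria for Shared Clouds, Strong Equilibria for a Single Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile devices that offload computation compete both for wireless access points (APs) and for edge servers. Jošilo and Dán proved that the resulting game has a pure Nash equilibrium when there is one non-elastic cloud, costs are linear, and all users rank the APs alike. We consider $K$ users, $I$ APs and $J$ non-elastic clouds. Each user has her own nondecreasing congestion cost for every resource, and her own monotone rule for combining the AP cost with the cloud cost. If every AP reaches every cloud, we compute a pure Nash equilibrium in $O(K(K+I+J)\log(I+J))$ time. If the combining rules are also strictly increasing, an improvement path of length $O(K^2(I+J))$ leads to an equilibrium from every strategy profile. For a single cloud we compute a strong equilibrium, and we use this to characterize the directed two-terminal networks that guarantee strong equilibria under player-specific nondecreasing costs. Finally, we show that full connectivity cannot be dropped. Every other connected AP–cloud topology admits a game without a pure equilibrium, and if each AP reaches only one cloud, finding an equilibrium is PPAD-hard even when one exists.

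## I. Introduction

A mobile device can shorten its response time and save energy by sending a demanding task to a nearby edge cloud. The benefit depends on what the other devices do. They share the bandwidth of the APs, and if the cloud is non-elastic they share its processors as well. A basic question is whether self-interested devices can settle on an allocation that none of them wants to leave, and how quickly one can be found.

Jošilo and Dán [1] answered this question for one non-elastic cloud, linear costs, and APs that give all their users the same rate. They showed that improvement paths can cycle, that a pure Nash equilibrium nevertheless exists, and that one can be computed in $O(K^2+KI)$ time. Their later work added a base station [2] and a choice of time slot [3], again with one cloud.

An edge deployment may contain several small clouds, however. Its users differ in channel quality and in the hardware that suits their tasks, and their costs need be neither linear nor additive. Since a user takes either two congestible resources or none, the standard algorithms for singleton and matroid congestion games do not apply. Moreover, a Nash equilibrium offers no protection against users who coordinate.

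We make three contributions. First, we extend the theorem of [1] to any number of clouds reachable from all APs, and to arbitrary user-specific nondecreasing costs combined by any monotone rule. Our algorithm still uses a quadratic number of updates. For strictly increasing rules we also construct a polynomially long improvement path to an equilibrium from every profile. Second, for one cloud we strengthen the conclusion to a strong equilibrium, and we show that no essentially different network has this guarantee. In the original model of [1] we compute a strong equilibrium in $O(I+K\log K)$ time. Finally, we show that existence or tractability can fail when the APs do not reach all clouds.

Section II describes the model. Sections III, IV and V treat shared clouds, a single cloud and restricted backhaul, respectively. We review related work in Section VI and conclude in Section VII.

## II. System Model and Problem Formulation

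The system consists of a set $\mathcal K=\{1,\dots,K\}$ of mobile users (MUs), a set $\mathcal I$ of $I$ APs, and a set $\mathcal J$ of $J$ clouds. APs and clouds are the two kinds of *resources*.

### A. Communication and computation model

MU $k$ can use nonempty sets $\mathcal I_k\subseteq\mathcal I$ and $\mathcal J_k\subseteq\mathcal J$. Her strategy $d_k$ is either $0$, for local computing, or a pair $(i,j)\in\mathcal I_k\times\mathcal J_k$, for offloading through AP $i$ to cloud $j$. Thus the clouds are *shared*: every AP reaches every cloud. We relax this only in Section V.

Let $\chi(s)$ be the indicator vector of the resources used by strategy $s$, with $\chi(0)=\mathbf 0$. The load vector of a profile $\mathbf d$ is $\mathbf n=\sum_k\chi(d_k)$.

### B. Cost model

For each resource $r$, MU $k$ has a nondecreasing function $f_{k,r}:\mathbb Z_{\ge0}\to\mathbb R$. She also has a local cost $C_k^0$ and a function $\Phi_k:\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments. Her cost is

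$$
C_k(\mathbf d)=\begin{cases}C_k^0,& d_k=0,\\ \Phi_k\big(f_{k,i}(n_i),f_{k,j}(n_j)\big),& d_k=(i,j).\end{cases}
$$

For example, $\Phi_k$ is the sum if execution follows transmission, and the maximum if the two are pipelined. It may also include a penalty for missing a deadline.

We call the game *strict* if every $\Phi_k$ is strictly increasing in each argument. We call it *linear* if every $\Phi_k$ is the sum and $f_{k,r}(n)=a_{k,r}n$ with $a_{k,r}>0$. The non-elastic game of [1] is the linear game with one cloud and $\mathcal I_k=\mathcal I$, in which offloading through AP $i$ costs

$$
a_k\,n_i/B_i+b_k\,n. \tag{1}
$$

Here $B_i$ is the bandwidth of AP $i$, $n$ is the load of the cloud, and $a_k,b_k>0$.

### C. Computation offloading game

**Definition 1.** A profile is a *Nash equilibrium* (NE) if no MU can lower her cost by changing her strategy alone. It is a *strong equilibrium* (SE) if no nonempty set of MUs can change their strategies so that each of them strictly lowers her cost.

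All equilibria in this paper are pure. An *improvement step* is a change by one MU that strictly lowers her cost, and an *improvement path* is a sequence of such steps. In running times, an evaluation of a cost function, a comparison and an arithmetic operation each take constant time.

## III. Equilibria in case of Shared Clouds

We first study how an MU chooses when she evaluates the resources at loads that may differ from the true ones.

A *view* is a vector $\mathbf m$ of nonnegative integers indexed by the resources. Under this view, strategy $(i,j)$ costs $\Phi_k(f_{k,i}(m_i),f_{k,j}(m_j))$ and strategy $0$ costs $C_k^0$. Put

$$
\mu_k(\mathbf m)=\min_{i\in\mathcal I_k}f_{k,i}(m_i),\qquad \nu_k(\mathbf m)=\min_{j\in\mathcal J_k}f_{k,j}(m_j).
$$

**Definition 2.** Strategy $(i,j)$ is *optimal* for MU $k$ under $\mathbf m$ if $i$ attains $\mu_k(\mathbf m)$, $j$ attains $\nu_k(\mathbf m)$, and $\Phi_k(\mu_k(\mathbf m),\nu_k(\mathbf m))\le C_k^0$. Strategy $0$ is *optimal* if $\Phi_k(\mu_k(\mathbf m),\nu_k(\mathbf m))\ge C_k^0$. Given a vector $\mathbf z$ of nonnegative integer *levels*, a strategy is *$\mathbf z$-stable* if it is optimal under some view with $\mathbf z\le\mathbf m\le\mathbf z+\mathbf 1$.

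An optimal strategy always exists and has the least cost under the view. In a strict game every non-optimal strategy costs strictly more.

**Lemma 1.** *An optimal strategy $s$ remains optimal if the view is lowered on resources that $s$ uses and raised on other resources. Hence $s$ is $\mathbf z$-stable if and only if it is optimal under $\mathbf z+\mathbf 1-\chi(s)$. In a profile with loads $\mathbf n$, an $\mathbf n$-stable strategy $d_k$ is a best reply, and in a strict game the converse holds.*

*Proof.* If $s=(i,j)$, then $i$ and $j$ still attain the two minima, and neither minimum increases. If $s=0$, neither minimum decreases. This proves the first two statements. The third holds because the true costs of the strategies of MU $k$ against $d_{-k}$ are their costs under $\mathbf n+\mathbf 1-\chi(d_k)$. ∎

We will keep the strategies $\mathbf z$-stable while making the levels equal to the loads. We measure the discrepancy with opposite signs on the two kinds of resources, and define the *excess* by

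$$
e_i=n_i-z_i\quad(i\in\mathcal I),\qquad e_j=z_j-n_j\quad(j\in\mathcal J).
$$

The total AP load always equals the total cloud load. Therefore a change of strategy leaves $\sum_r e_r$ unchanged.

**Lemma 2.** *Let $d_k$ be optimal under $\mathbf m$ but not under $\mathbf m'$, where the two views differ only at $r$, and $\delta=m'_r-m_r\in\{-1,1\}$. Then $d_k$ uses $r$ if $\delta=1$, and does not use $r$ if $\delta=-1$. Moreover, MU $k$ can switch to a strategy that is optimal under $\mathbf m'$ in such a way that $n_r$ changes by $-\delta$ and exactly one other load $n_{r'}$ changes.*

*Proof.* The first claim follows from Lemma 1. By symmetry we may assume that $r$ is an AP, so $\nu_k$ is unchanged.

Suppose $\delta=1$ and $d_k=(r,j)$. If $0$ is optimal under $\mathbf m'$, she switches to $0$. Otherwise $(i,j)$ is optimal for any $i$ attaining $\mu_k(\mathbf m')$, and $i\ne r$ because $d_k$ is not optimal.

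Suppose $\delta=-1$. Then $\mu_k$ has decreased, since otherwise $d_k$ would still be optimal. Hence $r$ attains $\mu_k(\mathbf m')$. If $d_k=(i,j)$, then $(r,j)$ is optimal. If $d_k=0$, then $(r,j)$ is optimal for any $j$ attaining $\nu_k(\mathbf m')$. ∎

We apply Lemma 2 with $\delta=\operatorname{sgn}(n_r-z_r)$. The switch then moves $e_r$ one unit towards zero and preserves $e_r+e_{r'}$. In other words, it *passes one unit of excess, with its sign, from $r$ to $r'$*. This lets us remove all positive excess first and all negative excess afterwards.

**Theorem 1.** *Every computation offloading game with shared clouds has a NE. One can be computed with at most $K(3K+2I+J+3)$ updates, each involving at most one MU, in total time $O(K(K+I+J)\log(I+J))$.*

*Proof.* Give each resource an integer counter $p_r\ge0$. It determines the level and the view of each MU $k$ by

$$
z_r=\Big\lfloor\frac{p_r}{K+1}\Big\rfloor,\qquad m^k_r=\Big\lfloor\frac{p_r+k}{K+1}\Big\rfloor .
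$$

Then $\mathbf z\le\mathbf m^k\le\mathbf z+\mathbf 1$. Changing $p_r$ by one changes exactly one of $z_r,m^1_r,\dots,m^K_r$, by one and in the same direction. We run the algorithm in Figure 1.

```
1: set all counters to 0
2: let every MU choose a strategy optimal under her view
3: while some resource r has e_r > 0 do Update(r)
4: while some resource r has e_r < 0 do Update(r)

Update(r):
   p_r <- p_r + sgn(n_r - z_r)
   if the view of an MU changed and her strategy is no
   longer optimal, let her switch as in Lemma 2
```
*Fig. 1. Computing a NE with shared clouds.*

After every update each $d_k$ is optimal under $\mathbf m^k$, and hence is $\mathbf z$-stable. An update at $r$ either leaves all excesses unchanged, or removes one unit of $e_r$ by changing $z_r$, or passes one unit of $e_r$ to another resource.

Consider the first loop. The cloud counters stay at zero, because a cloud with level zero has $e_j=-n_j\le0$. So every update increments an AP counter. An update lowers no excess except the positive $e_r$, and lowers that by at most one. The initial inequalities $e_i\ge0$ for the APs are therefore preserved. Thus $\sum_i z_i\le\sum_i n_i\le K$, and

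$$
\sum_{i\in\mathcal I}p_i\le\sum_{i\in\mathcal I}\big((K+1)z_i+K\big)\le K(K+1+I).
$$

The first loop ends after at most $K(K+1+I)$ updates, with $\mathbf e\le\mathbf 0$.

In the second loop an update raises no excess except the negative $e_r$, and raises that by at most one. So $\mathbf e\le\mathbf 0$ is preserved. An update at an AP has $z_i>n_i\ge0$ and decrements a positive counter, so there are at most $K(K+1+I)$ such updates. An update at a cloud increments its counter. Since $e_j\le0$ means $z_j\le n_j$, the calculation above bounds the number of these updates by $K(K+1+J)$.

At termination $\mathbf e=\mathbf 0$. Thus $\mathbf z=\mathbf n$, and the profile is a NE by Lemma 1. The three bounds add up to the stated number of updates.

For the running time, each MU keeps the values $f_{k,r}(m^k_r)$ in two heaps, one for APs and one for clouds. We also maintain lists of the resources with positive and with negative excess. Initialization takes $O(K(I+J))$ time, and an update takes $O(\log(I+J))$ time. ∎

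The coordinator of this algorithm needs to know only the choices of the MUs, not their cost functions.

The theorem also covers a choice of time slot, which was studied for one cloud in [3]. In the *game with $T$ slots*, an offloader chooses a slot in addition to an AP and a cloud. Her cost functions are the same in all slots, and only the MUs in her slot count towards her loads.

**Corollary 1.** *The game with shared clouds and $T$ slots has a NE, computable in time polynomial in $K$, $I$ and $J$.*

*Proof.* Run Figure 1 with the functions $\tilde f_{k,r}(n)=f_{k,r}(\lceil n/T\rceil)$, and let $\mathbf n$ be the resulting loads. Regard the offloaders as the edges of a bipartite multigraph on $\mathcal I\cup\mathcal J$. We assign slots by an equitable edge colouring [18], obtained as follows. Split each vertex into vertices of degree $T$ and at most one of smaller degree. By König's theorem, the edges of this graph can be properly coloured with at most $T$ colours in polynomial time. Resource $r$ then has load $\lfloor n_r/T\rfloor$ or $\lceil n_r/T\rceil$ in each slot.

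Consequently, a resource that MU $k$ uses costs her at most $\tilde f_{k,r}(n_r)$. Joining $r$ in a slot where she does not already use it costs at least $f_{k,r}(\lfloor n_r/T\rfloor+1)=\tilde f_{k,r}(n_r+1)$. All strategies are $\mathbf n$-stable for the functions $\tilde f$. Hence an offloader pays at most $C_k^0$ and cannot lower either argument of $\Phi_k$, while a local MU would pay at least $C_k^0$ by offloading. ∎

The switches in Figure 1 need not be improvement steps, and improvement paths can cycle even under (1) [1]. We show next that in a strict game the MUs can always escape from such cycles.

**Lemma 3.** *Consider a strict game, a profile, levels $\mathbf z$, and a set $\mathcal A$ of MUs whose strategies are $\mathbf z$-stable. Suppose that the positive excesses sum to at most $1$ and the negative excesses sum to at least $-1$. Then at most $2K(I+J+1)$ improvement steps by MUs in $\mathcal A$ lead to a profile in which all MUs in $\mathcal A$ play best replies.*

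*Proof.* We first remove the positive unit, if there is one. Let $e_r=1$, and let $\mathbf z'$ be $\mathbf z$ with $z_r$ replaced by $n_r$. If the strategies of all MUs in $\mathcal A$ are $\mathbf z'$-stable, we replace $\mathbf z$ by $\mathbf z'$, and the unit is gone.

Otherwise, for some $k\in\mathcal A$ the strategy $d_k$ is optimal under $\mathbf m=\mathbf z+\mathbf 1-\chi(d_k)$ but not under $\mathbf m'=\mathbf z'+\mathbf 1-\chi(d_k)$. Let her switch to the strategy $s$ given by Lemma 2. The first claim of that lemma gives $\mathbf z\le\mathbf m'\le\mathbf z+\mathbf 1$, so $s$ is $\mathbf z$-stable. The positive unit passes to a resource $r'$. Unless it cancels the negative unit there, we repeat the procedure with the same $\mathbf z$.

*Each switch is an improvement step.* Strategy $s$ is strictly cheaper than $d_k$ under $\mathbf m'$. The true costs are those under $\mathbf n+\mathbf 1-\chi(d_k)$. This view differs from $\mathbf m'$ only at the resource $q$ with $e_q=-1$, if there is one. There are three cases.

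- If neither strategy uses $q$, their costs are unaffected.
- If both use $q$, then $s$ has a strictly cheaper resource of the other kind. It remains strictly cheaper because the game is strict.
- If exactly one uses $q$, then $q=r'$ and the switch raises $e_q$. So $q$ is an AP that she joins or a cloud that she leaves. In the first case $n_q<z_q$, and in the second $n_q>z_q$. Either way her true gain is at least her gain under $\mathbf m'$.

*Each MU switches at most $2J+1$ times.* Call a switch an *AP step* or a *cloud step* according to the kind of $r$. In an AP step, MU $k$ changes her AP or stops offloading. The view $\mathbf m'$ is then $\mathbf z+\mathbf 1$ everywhere except at her cloud $j$, where it is $z_j$. Afterwards she is either local or optimal under this same view. So she makes no further AP step before her next cloud step.

In a cloud step she moves to cloud $r$. We claim that $f_{k,r}(z_r)<f_{k,j}(z_j)$, where $j$ is the last cloud she used during the procedure, if any. If she moves directly from $j$, this holds because she keeps her AP and $s$ is strictly cheaper under $\mathbf m'$. Otherwise she left $j$ in an AP step and now resumes offloading. With $\mu=\mu_k(\mathbf z+\mathbf 1)$, these two decisions give

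$$
\Phi_k\big(\mu,f_{k,r}(z_r)\big)<C_k^0\le\Phi_k\big(\mu,f_{k,j}(z_j)\big),
$$

which proves the claim. Hence she makes at most $J$ cloud steps and at most $J+1$ AP steps.

Exchanging the roles of APs and clouds reverses the sign of the excess. The same procedure therefore removes a remaining negative unit with at most $2I+1$ steps per MU. At the end $\mathbf z=\mathbf n$, and Lemma 1 applies. ∎

**Theorem 2.** *In a strict game with shared clouds, every profile has an improvement path of length $O(K^2(I+J))$ to a NE, and such a path can be computed in polynomial time. If one MU joins or leaves a system that is in a NE, then $O(K(I+J))$ improvement steps restore a NE.*

*Proof.* Suppose that MUs $1,\dots,k-1$ play best replies and MU $k$ does not. Suppose also that she has a best reply that changes exactly two loads. Set $\mathbf z$ equal to the current loads and let her play this reply. The strategies of MUs $1,\dots,k$ are now $\mathbf z$-stable, and there is one unit of excess of each sign. Lemma 3 leads to a profile in which all of them play best replies. We call this a *round*.

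We treat $k=1,\dots,K$ in order, skipping a round whenever MU $k$ already plays a best reply. If MU $k$ is local, any change of her strategy changes two loads, so one round suffices.

If she uses cloud $j$, we temporarily replace $\mathcal J_k$ by $\{j\}$. Every change then affects exactly two loads, so we can perform a round in this restricted game. Its steps are also improvement steps of the original game. Now restore $\mathcal J_k$. Either she is local, or she uses a cheapest AP and pays at most $C_k^0$. In the latter case she has a best reply that keeps her AP. In both cases one more round suffices.

There are at most $2K$ rounds, each with at most $2K(I+J+1)+1$ steps, and each step is found in polynomial time.

An arriving MU can be treated as local and needs one round. After a departure we apply Lemma 3 with $\mathbf z$ equal to the old loads. ∎

**Corollary 2.** *In a strict game with shared clouds, repeatedly executing a uniformly random improvement step reaches a NE with probability one, from every initial profile.*

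*Proof.* The process is a finite Markov chain whose absorbing states are the NE. By Theorem 2, an absorbing state is reachable from every state. ∎

## IV. Strong Equilibria in case of a Single Cloud

With two clouds a SE need not exist. Take a linear game with two MUs of local cost $10$, in which one AP and one cloud have coefficient $1$, and a second AP and a second cloud have coefficient $5/2$. In the unique NE both MUs use both fast resources and pay $4$. If one takes only the fast AP and the other only the fast cloud, each pays $7/2$.

We now show that with one cloud a SE always exists. We write $n$ for the load of the cloud and $g_k$ for its cost function. We even allow strategy $0$ to be congestible, with a nondecreasing cost $C_k^0(n_0)$, where $n_0=K-n$.

**Theorem 3.** *Every computation offloading game with a single cloud has a SE, even if the local costs are nondecreasing functions of $n_0$. One can be computed in $O(K(K+I)\log(I+1))$ time.*

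*Proof.* We compute a NE with an additional property, and then let the MUs trade places.

*Step 1: a modified counter.* Add a coordinate $m_0$ to each view, and use $C_k^0(m_0)$ in Definition 2. When the cloud has level $z$, the pair (cloud view, $m_0$) of each MU will be one of

$$
\text{low}=(z,\,K-z+1),\qquad\text{middle}=(z,\,K-z),\qquad\text{high}=(z+1,\,K-z).
$$

Initially $z=0$ and all MUs are low. We run Figure 1, except that a level of the cloud now takes $2K+1$ updates. The first $K$ move the MUs one by one from low to middle. The next $K$ move them from middle to high. The last increments $z$ and changes no view, since high at level $z$ equals low at level $z+1$.

The cloud counter only increases. A change of view caused by it can only force an offloader to switch to $0$, which passes a unit of excess as before. The proof of Theorem 1 therefore applies and gives $O(K(K+I))$ updates. At the end the levels equal the loads, and every strategy is optimal under its MU's view. Furthermore, either (A) no MU is high, or (B) no MU is low. We fix one of these cases that holds.

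For the final loads, let $c_k$ be the cost of MU $k$, let $\mu_k^+=\min_{i\in\mathcal I_k}f_{k,i}(n_i+1)$, and put

$$
\alpha_k=\Phi_k(\mu_k^+,g_k(n)),\qquad \beta_k=\Phi_k(\mu_k^+,g_k(n+1))\ge\alpha_k .
$$

An offloader satisfies $c_k\le\alpha_k$ and $c_k\le C_k^0(m_0)$, by optimality under her view. A local MU satisfies $c_k\le C_k^0(m_0)\le\beta_k$, and $\beta_k$ can be replaced by $\alpha_k$ unless she is high. Hence

$$
c_k\le\min\{\beta_k,\;C_k^0(n_0+1)\}\quad\text{for all MUs}, \tag{2}
$$

$$
c_k\le\alpha_k\quad\text{for all MUs, in case (A)}, \tag{3}
$$

$$
c_k\le\min\{\alpha_k,\;C_k^0(n_0)\}\quad\text{for all offloaders, in case (B)}. \tag{4}
$$

*Step 2: trading places.* The *traders* are all MUs in case (A), and the offloaders in case (B). Each trader owns one place, namely her strategy. She ranks the places that she can use by their cost at the present loads.

We apply the top trading cycles procedure [17]. Every remaining trader points to a remaining owner of a cheapest place for her. The traders on a cycle take the places they point to and are removed, and this is repeated until none remain.

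The loads do not change and no cost increases. In case (B) the set of offloaders does not change either. So (2)–(4) still hold. Moreover, no group of traders can all gain by permuting their final places, because a member who was removed first could have chosen any of those places.

To implement the procedure, sort each MU's strategies once. A cycle can be found by following one owner per strategy, so the remaining work is $O(KI)$.

*Step 3: no coalition gains.* Suppose that a coalition deviates, and that every member changes her strategy and strictly gains. Let $n'$ be the new load of the cloud.

If $n'<n$, some member stops offloading and pays at least $C_k^0(n_0+1)$. If $n'>n$, the load of some AP increases, and a member who joins that AP pays at least $\beta_k$. Both contradict (2). Hence $n'=n$.

In case (B), (4) now shows that no member stops offloading, and consequently none starts. So in both cases all members are traders and satisfy $c_k\le\alpha_k$. A member joining an AP whose load increases would pay at least $\alpha_k$. Thus no AP load increases, and since their sum is unchanged, none changes. The members therefore permute their places, which contradicts Step 2. ∎

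In the original model the MUs agree on the ranking of the APs. Sorting them by thresholds, as Chen [5] did for a single channel, then gives a faster algorithm.

**Proposition 1.** *In the game with costs (1), a SE can be computed in $O(I+K\log K)$ time.*

*Proof.* Let $\lambda_1\le\lambda_2\le\cdots$ list the numbers $h/B_i$, for $h\ge1$ and $i\in\mathcal I$, with multiplicity. A heap produces the first $K$ of them in $O(I+K\log I)$ time, which is $O(I+K\log K)$.

By binary search, find the largest $t_k\le K$ with $a_k\lambda_{t_k}+b_kt_k\le C_k^0$, and put $t_k=0$ if there is none. Renumber the MUs so that $t_1\ge\dots\ge t_K$. Let $n$ be the largest index with $t_n\ge n$, or $0$ if there is none. MU $k\le n$ uses the AP that contributed $\lambda_k$, and the other MUs compute locally.

Every used AP has $n_i/B_i\le\lambda_n$, and every AP has $(n_i+1)/B_i\ge\lambda_{n+1}$. Offloaders have $t_k\ge n$ and local MUs have $t_k\le n$. These facts give (2) and (4). All offloaders rank the places by $n_i/B_i$, so no permutation benefits every member of a group. Step 3 above, in case (B), shows that the profile is a SE. ∎

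Theorem 3 is best possible with respect to network topology. Consider a directed network with one origin and one destination, in which every arc lies on some *route*, that is, a simple origin–destination path. In a *player-specific game* on the network, each player chooses a route. She pays the sum, over its arcs, of her own nondecreasing functions of the arc loads.

**Example 1.** There are four routes, each with a private arc whose load we denote by $n_1,\dots,n_4$. An arc $a$ lies on routes 1 and 2 only. Three players have the following costs, and every unlisted route costs them at least $4$.

| Player | First route | Second route |
|---|---|---|
| $x$ | route 1 at cost $2n_a$ | route 3 at cost $3$ |
| $y$ | route 3 at cost $2n_3$ | route 2 at cost $3$ |
| $w$ | route 2 at cost $2n_2$ | route 4 at cost $3$ |

In a NE each player takes her first route if she would pay $2$ there, and her second route otherwise. In particular, $w$ uses route 2 exactly when $y$ does not. So one of them uses $a$, and $x$ takes route 3. Then $y$ takes route 2 and $w$ takes route 4. Now $x$ and $y$ can move to routes 1 and 3, which lowers both costs from $3$ to $2$. Hence there is no SE.

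**Theorem 4.** *Every player-specific game on a directed two-terminal network has a SE if and only if there is a route $P_0$ such that each arc lies on exactly one route, on all routes, or on all routes except $P_0$.*

*Proof.* Suppose the condition holds. We may assume that there are at least two routes. Arcs on all routes contribute a constant. Regard $P_0$ as strategy $0$, the private arcs of each other route as an AP, and the remaining arcs as the cloud. Theorem 3 gives a SE.

For the converse we use a theorem of Holzman and Law-Yone [13]. If every game on the network with nondecreasing costs common to all players has a SE, then the network is *extension-parallel*. This means that it is built from single arcs by parallel composition and by adding one arc in series. Let $L_a$ be the set of routes through arc $a$. By induction on this construction, any two sets $L_a$ are nested or disjoint, and every route has a private arc.

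Call $L_a$ *proper* if it contains at least two routes but not all routes. Suppose a proper set omits two routes. Then we can realize Example 1 using $a$ and private arcs: each player pays $4$ on a private arc of every route not listed for her, and all unneeded arc costs are zero. So every proper set omits exactly one route. Two distinct such sets would intersect without being nested. Hence there is at most one proper set, which is the stated condition. ∎

## V. Equilibria in case of Restricted Backhaul

We return to constant local costs and drop the assumption that the clouds are shared. A *backhaul graph* $H$ is a bipartite graph on $\mathcal I\cup\mathcal J$, and strategy $(i,j)$ is now available only if $ij$ is an edge of $H$.

**Theorem 5.** *Let $H$ be connected. Every game with backhaul graph $H$ has a NE if and only if $H$ is complete bipartite. If it is not, there is a linear game with two MUs that has no NE.*

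*Proof.* The complete case is Theorem 1. Otherwise take a shortest path from an AP to a cloud not adjacent to it. Its first four vertices form a path $i',j,i,j'$ in which $i'j'$ is not an edge.

MU $x$ can use $i',i,j,j'$, with coefficients $1,2,10,11$ respectively, and has local cost $100$. MU $y$ can use only $i$ and $j$, with coefficients $10$ and $1$, and has local cost $15$.

If $y$ is local, the strategies $(i',j),(i,j),(i,j')$ cost MU $x$ respectively $11,12,13$. She chooses $(i',j)$, and then $y$ prefers to offload, at cost $12$. If $y$ offloads, the three strategies cost $21,24,15$. MU $x$ chooses $(i,j')$, and then $y$ pays $21$ and prefers local computing. So there is no NE. ∎

A natural disconnected topology has *dedicated clouds*, meaning that every AP is attached to exactly one cloud. We show that it is intractable by a reduction from PURE-CIRCUIT, which is PPAD-complete [19, Theorem 2.1].

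An instance of that problem consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to give every node a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has inputs $u,v$ and output $w$. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 6.** *With dedicated clouds, whose number is part of the input, finding a NE is PPAD-hard. This holds even for linear games that are guaranteed to have a NE.*

*Proof.* We pass through an integer variant of the threshold games of [20]. A *threshold system* consists of nodes and directed links $\ell=(u,v,t)$ from $u$ to $v\ne u$, each with a threshold $t\in\{1,2\}$. A solution assigns $x_\ell\in\{0,1,2,3\}$ to each link. Writing $y_u$ for the sum of the values on the links entering $u$, we require

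$$
y_u<t\ \Rightarrow\ x_\ell=3,\qquad y_u>t\ \Rightarrow\ x_\ell=0\qquad\text{for every }\ell=(u,v,t). \tag{5}
$$

*A solution exists.* Allow real values in $[0,3]$, and associate with $\ell$ the set $\{3\}$, $[0,3]$ or $\{0\}$ according as $y_u<t$, $y_u=t$ or $y_u>t$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a real solution of (5). At each node $u$, round the entering values up or down so that their sum becomes $\lfloor y_u\rfloor$. Integer values do not change. Since $t$ is an integer, $\lfloor y_u\rfloor<t$ implies $y_u<t$, and $\lfloor y_u\rfloor>t$ implies $y_u>t$. So (5) is preserved.

*Finding a solution is PPAD-hard.* Replace a NOR gate by the links $(u,w,1)$ and $(v,w,1)$. Replace a PURIFY gate by a new node $h$ and the links $(u,h,1)$, $(h,v,1)$ and $(h,w,2)$. Decode a node $u$ as $1$ if $y_u=0$, as $0$ if $y_u\ge3$, and as $\bot$ otherwise.

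A link leaving a node of value $1$ carries $3$, and a link leaving a node of value $0$ carries $0$. This verifies the NOR gates, and also the PURIFY gates whose input is $0$ or $1$. For any input, $y_h$ differs from at least one of the thresholds $1$ and $2$. The corresponding link carries $0$ or $3$, so one output is in $\{0,1\}$.

*The game.* Create a cloud for every node $u$, and let $N_u$ be three times the number of links leaving $u$. For each link $\ell=(u,v,t)$, create an AP $A_\ell$ attached to $u$, three MUs called *sensors*, and three MUs called *fillers*. Put $\varepsilon=1/(4K)$.

- A sensor can offload only through $A_\ell$, at cost $\varepsilon n_{A_\ell}+n_u$. Her local cost is $N_u+t+\frac12$.
- A filler can offload through $A_\ell$, at cost $n_{A_\ell}+\varepsilon n_u$. She can also offload through an AP attached to $v$ that only she can use, at cost $\frac72+\varepsilon n_v$. Her local cost is $5$.

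This game is linear, and every term containing $\varepsilon$ is at most $\frac14$. Counting the MU herself in the loads, the best replies are as follows. A filler chooses $A_\ell$ if its load is at most $3$, and her private AP otherwise. A sensor offloads exactly when the load of cloud $u$ is at most $N_u+t$.

In a NE we have $n_{A_\ell}=3$. Indeed, at a larger load some filler would be present and would leave, while at a smaller load some filler would be absent and would join. Let $x_\ell$ be the number of offloading sensors of $\ell$. Then exactly $x_\ell$ fillers of $\ell$ use cloud $v$. Hence $n_u=N_u+y_u$ for every node $u$, and the best replies of the sensors give (5).

Conversely, given a solution of (5), place $x_\ell$ sensors and $3-x_\ell$ fillers on $A_\ell$. Let the other sensors compute locally and the other fillers use their private APs. All fillers then play best replies. An offloading sensor has $y_u\le t$ and a local sensor has $y_u\ge t$, so the sensors do too. Thus the game has a NE, and every NE yields a solution of the PURE-CIRCUIT instance. ∎

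## VI. Related Work

Offloading games with an elastic cloud were analyzed through potential functions in [5], [6]. The works closest to ours are [1] and its successors [2], [3], which prove existence and give polynomial algorithms for one non-elastic cloud. Compared with these, Theorem 1 and Corollary 1 allow any number of shared clouds and general monotone user-specific costs. Theorem 2 allows any starting profile, and Theorem 3 gives stability against coalitions. In [4] an operator allocates the wireless and computing resources in optimized, unequal shares. That model is incomparable with ours, in which congestion depends only on the numbers of users.

For player-specific congestion games, Milchtaich [7] proved existence and constructed short improvement paths when each player uses one resource. He later raised the question of which networks guarantee a NE [8]. Ackermann, Röglin and Vöcking [9] extended existence to matroid strategy sets, and non-additive costs are studied in [10], [11]. Our strategy sets contain pairs together with the empty set, so they are not the bases of a matroid. For one cloud and additive costs, the existence of a NE can be deduced from [7] by dropping the cloud and giving strategy $0$ the cost $C_k^0-g_k(K+1-n_0)$. This substitution preserves only unilateral comparisons, and it depends on there being just one cloud.

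Strong equilibria were known to exist on parallel links with player-specific costs [12], and on extension-parallel networks with common costs [13]. Theorem 3 extends the first result. Theorem 4 determines exactly how much of the second survives when costs are player-specific.

Several of our techniques have earlier sources. The monotone counters are in the spirit of deferred acceptance [14], and moving two complementary classes of resources in opposite directions is the idea of the double-track auction of Sun and Yang [15]. Admitting the players one at a time follows [1], [7], [16]. Theorem 6 adapts the approach of [19], where PURE-CIRCUIT is reduced to continuous threshold games.

## VII. Conclusion

We have studied selfish offloading with user-specific monotone costs. With any number of shared non-elastic clouds, a Nash equilibrium can be computed with a quadratic number of updates, and in strict games one can be reached from every profile by polynomially many improvement steps. With one cloud a strong equilibrium exists, and this guarantee extends to no essentially different two-terminal network. When the backhaul is restricted, equilibria may fail to exist or may be PPAD-hard to find. We leave open whether the paths of Theorem 2 can always be made of best replies.

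## References

[1] S. Jošilo and G. Dán, "Selfish computation offloading for mobile cloud computing in dense wireless networks," arXiv:1604.05460, 2016.

[2] S. Jošilo and G. Dán, "Selfish decentralized computation offloading for mobile cloud computing in dense wireless networks," *IEEE Trans. Mobile Computing*, 2019.

[3] S. Jošilo and G. Dán, "Computation offloading scheduling for periodic tasks in mobile edge computing," *IEEE/ACM Trans. Networking*, 2020.

[4] S. Jošilo and G. Dán, "Wireless and computing resource allocation for selfish computation offloading in edge computing," *Proc. IEEE INFOCOM*, 2019.

[5] X. Chen, "Decentralized computation offloading game for mobile cloud computing," *IEEE Trans. Parallel and Distributed Systems*, 2015.

[6] X. Chen, L. Jiao, W. Li and X. Fu, "Efficient multi-user computation offloading for mobile-edge cloud computing," *IEEE/ACM Trans. Networking*, 2016.

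[7] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games and Economic Behavior*, 1996.

[8] I. Milchtaich, "The equilibrium existence problem in finite network congestion games," *Proc. WINE*, 2006.

[9] H. Ackermann, H. Röglin and B. Vöcking, "Pure Nash equilibria in player-specific and weighted congestion games," *Theoretical Computer Science*, 2009.

[10] M. Feldotto, L. Leder and A. Skopalik, "Congestion games with complementarities," arXiv:1701.07304, 2017.

[11] K. Takazawa, "Pure Nash equilibria in weighted congestion games with complementarities and beyond," arXiv:2401.03861, 2024.

[12] H. Konishi, M. Le Breton and S. Weber, "Equilibria in a model with partial rivalry," *J. Economic Theory*, 1997.

[13] R. Holzman and N. Law-Yone, "Network structure and strong equilibrium in route selection games," *Mathematical Social Sciences*, 2003.

[14] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *American Mathematical Monthly*, 1962.

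[15] N. Sun and Z. Yang, "A double-track adjustment process for discrete markets with substitutes and complements," *Econometrica*, 2009.

[16] A. E. Roth and J. H. Vande Vate, "Random paths to stability in two-sided matching," *Econometrica*, 1990.

[17] L. Shapley and H. Scarf, "On cores and indivisibility," *J. Mathematical Economics*, 1974.

[18] D. de Werra, "Equitable colorations of graphs," *Revue Française d'Informatique et de Recherche Opérationnelle*, 1971.

[19] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149, 2022.

[20] C. Papadimitriou and B. Peng, "Public goods games in directed networks," *Proc. ACM EC*, 2021.
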